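# Volatility estimation from a window of the state space: Optimal rates without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed at equidistant times, and its volatility is to be estimated inside a fixed window of the state space. Nothing is assumed about the coefficients outside the window, the boundary behaviour or the initial law. An estimator is constructed that uses only the observations clipped to the window and attains the sup-norm rate
$$(\log n/n)^{s/(2s+1)}+(\Delta\log n/n)^{s/(2s+3)}.$$
Here $s$ is the smoothness, $\Delta$ is the sampling distance and $n$ is the number of observations per unit length in the window. The bound is uniform over bounded $\Delta$ and is matched by a lower bound. In particular, the low-frequency rate known for stationary reflected diffusions holds for every recurrent diffusion, even if the generator has neither an eigenfunction nor a spectral gap. The proof combines the reversibility of the dual process with a derivative-corrected trapezoidal rule applied to an autocovariance function.

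**MSC2020 subject classification:** Primary 62M05; Secondary 62G05, 62M15, 60J60.

## 1 Introduction

Let $X$ be a scalar diffusion with drift $b$ and volatility $\sigma$. We want to recover $\sigma$ on a given interval from the sample
$$X_0,X_\Delta,\dots,X_{N\Delta},\qquad T=N\Delta .$$

For $\Delta\to0$ this problem is local. The estimators of Florens-Zmirou [9] and Hoffmann [14] average squared increments near the point of interest, and their accuracy depends on how often the path comes there. Bandi and Phillips [2] showed that recurrence can replace stationarity.

For fixed $\Delta$ the existing theory is global. Hansen, Scheinkman and Touzi [13] express $\sigma$ through the invariant density and an eigenpair of the generator. On this basis Gobet, Hoffmann and Reiß [11] obtained the minimax rate $N^{-s/(2s+3)}$ for stationary diffusions reflected in a compact interval. The same model is used in [8, 19], while Reiß [21] treats stationary diffusions on the line under global conditions. The method does not apply to Brownian motion, which has no invariant probability and no square integrable eigenfunction. Bu, Hadri and Kristensen [6, Section 3] remark on the absence of low-frequency identification results for nonstationary diffusions. Brutsche, Hahn and Rohde [5] recently estimated a threshold parameter in a null recurrent model at low frequency, but we know of no nonparametric rate in such a setting.

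Chorowski [7] connected the two theories. In the stationary reflected model, his averaged spectral estimator has the rate $\Delta^{1/3}$ for fixed $T$ and $N^{-1/5}$ for fixed $\Delta$. In [7, Section 2.4] he explains that the reflection can be removed by localization at high frequency, but that this reduction is unavailable at low frequency. He also leaves open the joint asymptotics in $\Delta$ and $T$.

This paper shows that volatility estimation is local at every frequency. We assume regularity only in a window around the estimation interval, and we obtain one optimal bound in terms of $\Delta$ and the occupation density of the path. The main novelty, and the main difficulty, is the case of fixed $\Delta$. There the process may leave the window and return between any two observations, so all transition probabilities depend on dynamics about which we know nothing.

The estimator and the results are given below and discussed in Section 2. Sections 3 and 4 prove the upper bound, and Section 5 proves the lower bound. The appendices contain the analytic tools.

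### 1.1 Construction of the estimator

The window is $I=[-1,1]$, and the loss is measured on $I_0=[-\frac12,\frac12]$. We write $\|\cdot\|_A$ for the supremum norm on $A$. For $s>0$ let $i_s$ be the largest integer strictly below $s$, and let $[g]_s$ be the Hölder seminorm of order $s-i_s$ of $g^{(i_s)}$. Put $\|g\|_{C^s}=\max_{i\le i_s}\|g^{(i)}\|_I+[g]_s$. On $I$, the scale density, the speed density and the generator are
$$\nu(x)=\exp\Big(-\int_0^x\frac{2b}{\sigma^2}\Big),\qquad \mu=\frac{2}{\sigma^2\nu},\qquad Lf=\frac1\mu\Big(\frac{f'}{\nu}\Big)'=\frac{\sigma^2}2f''+bf'.$$

**Assumption 1.** For given $s\ge1$ and $D\ge1$, the coefficients on $I$ belong to
$$\Theta=\{(\sigma,b):\ \|\log\sigma^2\|_{C^s}\vee\|\log\nu\|_{C^s}\le D\}.$$

Thus $\sigma$ has smoothness $s$ and $b$ has smoothness $s-1$. For $s=1$ the volatility is Lipschitz and the drift is bounded.

**Assumption 2.** $X$ is a regular diffusion without killing, in the sense of [15], on an interval of $[-\infty,\infty]$ that contains $I$ in its interior. On $I$ its scale and speed measures have densities $\nu$ and $\mu$.

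Let $\mathcal P$ be the set of all laws satisfying both assumptions. Outside $I$ the scale and speed measures are arbitrary. The endpoints may be inaccessible, reflecting, sticky or absorbing, and the initial law is arbitrary.

Fix any $\Delta_0\ge1$ and let $0<\Delta\le\Delta_0$. The estimator uses only the clipped sample
$$Y_k=(X_{k\Delta}\vee-1)\wedge1,\qquad k=0,\dots,N.$$
For an integer $n$, which plays the role of the local sample size, set
$$\ell=\frac1{16}\sqrt{\frac{\Delta}{\Delta_0}},\qquad h=\Big(\frac{\log n}{n}\Big)^{\frac1{2s+1}}\vee\Big(\frac{\ell^2\log n}{n}\Big)^{\frac1{2s+3}},\qquad \eta=\frac h\ell,$$
$$H=h\vee\ell,\qquad M=\lceil nH\rceil,\qquad\delta=\sqrt{\frac{\log n}{M}},$$
$$K=\lceil(\log n)^{1/3}\rceil,\qquad p=2K+1,\qquad J=8K^2.$$
We take $n\ge n_0(s,\Delta_0)$, so large that $H\le\frac1{16}$ and that $\Delta>(\log n)^{-2}$ implies $\eta\le\frac1{16}$.

**Definition 3.** The *cells* are the intervals $U=[x_U-H,x_U+H]$ whose centres form an equidistant grid from $-\frac34$ to $\frac34$ with mesh in $[H/2,H]$. For a cell $U$, let $t_1<t_2<\dots$ be the indices $k$ with $Y_k\in U$. We call $n$ *admissible* if $t_M\le N-J$ for every cell. In that case define
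$$\hat\pi_j=\frac1M\sum_{i=1}^M\delta_{(Y_{t_i},\,Y_{t_i+j})},\qquad j=1,\dots,J.$$

A candidate $(\tilde\sigma,\tilde b)\in\Theta$, with densities $\tilde\nu,\tilde\mu$ and generator $\tilde L$, is tested on each cell by five contrasts.

**Definition 4 (martingale contrasts).** Put
$$\tilde S(x,y)=\int_x^y\frac{\tilde\nu(z)}{\tilde\nu(x)}\,dz,\qquad \tilde Q(x,y)=\int_x^y\!\!\int_x^z\tilde\nu(z)\tilde\mu(w)\,dw\,dz,$$
$$\Gamma^1=\frac{|\int\tilde S\,d\hat\pi_1|}{\delta\sqrt\Delta},\qquad\Gamma^2=\frac{|\int\tilde Q\,d\hat\pi_1-\Delta|}{\delta\Delta}.$$

The other contrasts are used only if $\eta\le\frac1{16}$, so that $H=\ell$. They are written in *cell coordinates*, given by $x\mapsto(x-x_U)/\ell$ and $t\mapsto t/\Delta$. In these coordinates $U=[-1,1]$, the window contains $[-4,4]$, and the sampling distance is one. Squared volatilities are multiplied by the constant $\Delta/\ell^2$. We normalize each speed density to have integral one over $U$. The scale densities are then determined by $\mu\nu=2/\sigma^2$ and $\tilde\mu\tilde\nu=2/\tilde\sigma^2$.

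**Definition 5 (reversibility contrasts).** A *tent of width $t$* is a symmetric triangular probability density whose support is a subinterval of $U$ of length $t$. For tents $\alpha,\beta$ let
$$\hat B(\alpha,\beta)=\int\frac{\alpha'(x)}{\tilde\mu(x)}\Big(\int_{-\infty}^y\beta\tilde\nu\Big)\,\hat\pi_1(dx,dy).$$
With $A$ ranging over subintervals of $U$, and $\alpha,\beta$ over tents of width $t$, put
$$\Gamma^3=\sup_A\frac{|\hat\pi_1(A\times\mathbb R)-\int_A\tilde\mu|}{\delta\sqrt{|A|\vee\eta}},\qquad
\Gamma^4=\max_{t\in\{\eta,\sqrt\eta\}}\ \sup_{\alpha,\beta}\frac{|\hat B(\alpha,\beta)-\hat B(\beta,\alpha)|}{\delta\,t^{-3/2}}.$$

Let $V=[-\frac12,\frac12]$ in cell coordinates. By Lemma 18 there are unique functions $f_0,\dots,f_p$ vanishing outside $V$ such that
$$\tilde Lf_k=f_{k+1}\quad(k<p),\qquad f_0\ge0,\qquad\|f_p\|_V=1,\tag{1}$$
where $f_k'$ is Lipschitz for $k<p$, and $f_p$ is constant on each of $2p+1$ equal subintervals of $V$. Define weights $w_{jk}$ by
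$$\sum_{k=0}^pw_{jk}\,y^k=\big[\Pi(\partial_t+y)W\big](j),\tag{2}$$
where
$$\Pi(y)=y\prod_{l=1}^K\Big(1+\frac{y^2}{4\pi^2l^2}\Big),\qquad W(t)=e^{-(t-4K^2)^2/(2K)}.$$

**Definition 6 (clock contrast).** Put
$$\hat\Psi=\sum_{j=1}^J\sum_{k=0}^pw_{jk}\int f_k(x)f_0(y)\,\hat\pi_j(dx,dy),\qquad\Gamma^5=\frac{|\hat\Psi|}{\delta\,e^{K^2}}.$$

**Definition 7.** Let $\Gamma_n(\tilde\sigma,\tilde b)$ be the maximum, over all cells, of the following contrasts:

- $\Gamma^1$ and $\Gamma^2$, if $\Delta\le(\log n)^{-2}$;
- $\Gamma^3$ and $\Gamma^4$, if $\eta\le\frac1{16}$;
- $\Gamma^5$, if $\Delta>(\log n)^{-2}$.

Let $\hat n$ be the largest admissible power of two. The estimator $(\hat\sigma,\hat b)$ is an element of $\Theta$ with
$$\Gamma_{\hat n}(\hat\sigma,\hat b)\le\inf_\Theta\Gamma_{\hat n}+1.$$
If no power of two is admissible, it is a fixed element of $\Theta$.

The contrast is continuous in $(\log\tilde\sigma^2,\log\tilde\nu)$ for the uniform norm. Hence the estimator can be chosen measurably from a countable dense subset of $\Theta$.

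### 1.2 Convergence rate

Let $\mu_T$ be the occupation density of the path in the window, so that $T^{-1}\int_0^Tf(X_t)\,dt=\int f\mu_T$ for $f$ supported in $I$. As in [7], we measure the risk on the event
$$\mathcal L_v=\Big\{\inf_I\mu_T\ge v\Big\}.$$
Here, however, $v$ may depend on $N$ and $\Delta$ in any way. It is not known to the estimator. Define
$$r(n,\Delta)=\Big(\frac{\log n}{n}\Big)^{\frac s{2s+1}}+\Big(\frac{\Delta\log n}{n}\Big)^{\frac s{2s+3}}.$$

**Theorem 8.** *For every $q>0$ there is $C=C(s,D,\Delta_0,q)$ such that, for all $N$, all $\Delta\le\Delta_0$ and all $v$ with $Nv\ge2$,*
$$\sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\mathcal L_v\cap\big\{\|\hat\sigma^2-\sigma^2\|_{I_0}>C\,r(Nv,\Delta)\big\}\Big)\le C\,(Nv)^{-q}.$$

The two terms of $r$ balance at $\Delta=(\log n/n)^{2/(2s+1)}$, which is therefore the boundary between high and low frequency. For $s=1$ and constant $v$, the theorem gives the rates $\Delta^{1/3}$ and $N^{-1/5}$ of [7], with the logarithm required by the sup-norm loss.

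For fixed $\Delta$ there is also a pathwise statement, which includes the drift.

**Corollary 9.** *Fix $\Delta\le\Delta_0$, and let $X$ be any recurrent diffusion satisfying Assumptions 1 and 2. Put $n_N=\#\{k\le N:X_{k\Delta}\in I_0\}$. Almost surely $n_N\to\infty$ and, for all large $N$,*
$$\|\hat\sigma^2-\sigma^2\|_{I_0}\le C\Big(\frac{\log n_N}{n_N}\Big)^{\frac s{2s+3}},\qquad\|\hat b-b\|_{I_0}\le C\Big(\frac{\log n_N}{n_N}\Big)^{\frac{s-1}{2s+3}},$$
*where $C$ depends only on $s,D,\Delta_0$ and $\Delta$.*

These are the exponents of [11], with the sample size replaced by the number of visits.

### 1.3 Lower bound

**Theorem 10.** *There are $c,C>0$, depending only on $s$ and $\Delta_0$, such that, whenever $\Delta\le\Delta_0$, $v\le\frac1{16}$ and $Tv^2\ge C$,*
$$\inf_{\bar\sigma}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\mathcal L_v\cap\big\{\|\bar\sigma^2-\sigma^2\|_{I_0}>c\,r(Nv,\Delta)\big\}\Big)\ge\frac12 .$$
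*The infimum is over all estimators based on the unclipped sample.*

The range of $v$ extends from order one, as for a positive recurrent process, to order $T^{-1/2}$, as for Brownian motion. The laws used in the proof are stationary and reflected, and their coefficients agree outside the window. So neither the clipping nor the unknown exterior costs anything in the rate.

## 2 Discussion

### 2.1 Connection to the spectral estimators

Like [7, 11], we use reversibility and the spectral theorem, but we estimate no eigenpair. Let $P_t$ be the transition semigroup and $\langle\cdot,\cdot\rangle$ the scalar product of the speed measure. The contrast $\Gamma^4$ is an empirical form of the moment condition
$$\langle Lf,P_\Delta g\rangle=\langle P_\Delta f,Lg\rangle$$
of Hansen and Scheinkman [12]. For monotone test functions it says that $\nu(y)\,\partial_x\mathbb P_x(X_\Delta>y)$ is symmetric in $(x,y)$, which is the reversibility of the Siegmund dual [23]. This kernel has a positive lower bound that depends only on the coefficients in the window. Hence it determines $\nu$ stably, up to a constant factor.

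As noted in [12], such conditions cannot distinguish $L$ from a multiple $\theta L$. The spectral method reads the missing constant from an eigenvalue. We read it from the autocovariance $c(t)=\langle f_0,P_tf_0\rangle$. In cell coordinates the data give $c(j)$ at integer times. If $\tilde L=\theta L$, they also give
$$\langle f_k,P_jf_0\rangle=\theta^kc^{(k)}(j).$$
The task is to test whether these numbers are the derivatives of one function.

The statistic $\hat\Psi$ does so by evaluating the integral of $(Wc)'$, which is essentially zero, with a trapezoidal rule. The factor $\Pi(y)/y$ is the derivative correction of Kress [16]; see also Brune [4]. It removes the first $K$ aliasing terms. The quadrature error becomes $e^{-K^3}\le1/n$, while all other errors are amplified by $e^{CK^2}=n^{o(1)}$. We can afford this amplification because the test depends only on the primitives of $\mu$ and $\nu$. These are recovered more accurately than the densities, by a power of $n$. This use of the quadrature rule appears to be new.

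### 2.2 Connection to the Florens-Zmirou estimator

For a candidate with constant volatility and no drift, $\tilde Q(x,y)=(y-x)^2/\tilde\sigma^2$. The equation $\Gamma^2=0$ then gives the estimator of [9] on the cell. For general candidates, $\Gamma^1$ and $\Gamma^2$ are martingale estimating functions in the spirit of [3], and they have no discretization bias apart from exits from the window. Minimizing a maximum of normalized residuals over a smoothness class is an idea familiar from Nemirovski's work on regression [18].

### 2.3 Extensions and limitations

*Censored data.* Since only $Y_k$ is used, the results apply when the measuring device saturates at the ends of the window.

*Smoothness.* The estimator adjusts to $\Delta$ and to the occupation density, but it requires $s$ and $D$. We work with Hölder classes. For $s=1$ our class is smaller than the Sobolev class of [7].

*Computation.* The result concerns rates. The constants in Section 4.3 are large, and we make no claim about numerical performance.

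*Higher dimensions.* Reversibility and stochastic monotonicity are automatic only for scalar diffusions, and the proof uses both.

## 3 High-frequency analysis

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve positive constants that depend only on $s,D,\Delta_0,q$. We assume throughout that $n$ is large in terms of these parameters. An event is *negligible* if, for each $q$, the constants in its definition can be chosen so that its probability is $O(n^{-q})$. There are $O(n)$ cells, so negligibility may be checked on one cell. The definitions give
$$M\ge n^{2/3},\qquad\delta\le h^s,\qquad\text{and}\quad\delta\le h^s\eta^{3/2}\ \text{ if }\eta\le1.\tag{3}$$

### 3.1 Preliminaries

We use four standard facts. For the first three see [15], and for the last see [1, 17].

**(D1)** If $f'$ is Lipschitz and compactly supported in the interior of the window, then $P_tf=f+\int_0^tP_uLf\,du$, with $Lf=0$ outside the window.

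**(D2)** After removal of absorbing endpoints, $(P_t)$ is a strongly continuous self-adjoint contraction semigroup on $L^2$ of the speed measure. We denote its generator by $L$ and the norm by $\|\cdot\|$.

**(D3)** $P_t$ maps bounded nondecreasing functions to nondecreasing functions.

**(D4)** Consider $\partial_tu=\partial_x(a\,\partial_xu)$ on a bounded interval, with $a$ measurable and bounded above and away from zero. On interior compact sets, the supremum norm and some Hölder norm of a nonnegative weak solution are bounded by a constant times its space-time $L^1$ norm. The Dirichlet heat kernel at a fixed positive time has a positive lower bound on interior compact sets. The constants and the Hölder exponent depend only on the geometry and the bounds on $a$.

The equations $\partial_tu=Lu$ and $\nu\,\partial_tu=(u'/\mu)'$ take the form in (D4) in the coordinates $\int\mu$ and $\int\nu$, respectively.

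The next lemma turns bounds on local averages into uniform bounds.

**Lemma 11.** *Let $A'\subset A$ be compact intervals, let $s'>0$, and suppose $[g]_{s'}\le R$ on $A$. There are $c,C$ depending only on $s'$ such that the following holds for $0<t\le c|A'|$. If $x\in A'$ and $\omega$ is a probability measure on $A$ with $\int|y-x|^{s'}\omega(dy)\le t^{s'}$, then*
$$\Big|g(x)-\int g\,d\omega\Big|\le\tfrac14\|g\|_{A'}+CRt^{s'}.$$
*If $s'\ge1$, then also $\|g'\|_{A'}\le C(t^{-1}\|g\|_{A'}+Rt^{s'-1})$.*

*Proof.* Take a subinterval of $A'$ of length $\tau$ containing $x$. On it, $g$ is within $R\tau^{s'}$ of its Taylor polynomial at $x$. Equivalence of norms on polynomials gives
$$|g^{(i)}(x)|\le C\tau^{-i}\big(\|g\|_{A'}+R\tau^{s'}\big),\qquad i<s'.$$
With $\tau=t$ this proves the second claim, which is trivial for $s'=1$. For the first claim take $\tau=t/c$ and integrate Taylor's formula against $\omega$. By Jensen's inequality, the term of order $1\le i<s'$ is at most $Cc^i(\|g\|_{A'}+R\tau^{s'})$. The remainder is at most $Rt^{s'}$. Now choose $c$ small. ∎

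**Lemma 12.** *On $\mathcal L_v$, outside an event of probability $O((Nv)^{-q})$, we have $\hat n\gtrsim Nv$.*

*Proof.* We may assume that $Nv$ is large. Let $n$ be the largest power of two below $c'Nv$, with $c'$ small. Fix a cell $U$ and let $U'$ be its middle half. On $\mathcal L_v$ the path spends time at least $TvH$ in $U'$. Hence at least $NvH$ of the periods $[k\Delta,(k+1)\Delta)$, $k<N$, contain a visit to $U'$.

Apply the strong Markov property at the first visit in such a period. Since $H\ge\ell\asymp\sqrt\Delta$, scaling and (D4) show that $X_{(k+1)\Delta}\in U$ with conditional probability at least some $c_0>0$. Count periods that never occur as successes. By Azuma's inequality, the first $\lceil NvH\rceil$ such periods give at least $c_0NvH/2$ successes, except with probability $e^{-cNvH}$. For small $c'$ this number exceeds $M+J$. By (3) and a union bound, $n$ is admissible. ∎

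### 3.2 Outline of the proof of the convergence rate

Let $c_1\le\frac1{16}$ be so small that Lemma 11 applies with $s'=s$, $|A'|=2$ and all $t\le c_1$. The upper bounds follow from a statement about a single $n$.

**Proposition 13.** *There are a constant $C_0$ and events $\mathcal G_n$, not depending on $N$, with $\mathbb P(\mathcal G_n^c)\lesssim n^{-q}$, such that the following holds on $\mathcal G_n$ whenever $n$ is admissible.*

1. *$\Gamma_n(\sigma,b)\le C_0$.*
2. *Every candidate with $\Gamma_n(\tilde\sigma,\tilde b)\le C_0+1$ satisfies $\|\tilde\sigma^2-\sigma^2\|_{I_0}\lesssim h^s$. If $\eta\le c_1$, it also satisfies $\|\tilde b-b\|_{I_0}\lesssim h^{s-1}$.*

*Proof of Theorem 8.* The claim is trivial for bounded $Nv$. Otherwise intersect the event of Lemma 12 with the events $\mathcal G_n$ for all powers of two $n\gtrsim Nv$. The exceptional probabilities sum to $O((Nv)^{-q})$. Apply Proposition 13 with $n=\hat n$, and note that $h^s\asymp r(n,\Delta)$ decreases in $n$. ∎

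*Proof of Corollary 9.* For large $n$ we have $\eta\le c_1$ and $H=\ell$, so the cells no longer depend on $n$. By the Borel–Cantelli lemma, $\mathcal G_n$ holds for all large powers of two. Recurrence and the argument of Lemma 12 give $n_N\to\infty$. By (D4), an observation in $I_0$ is followed by one in any given cell with conditional probability at least $c(\Delta)>0$. The strong law for martingales then gives $\hat n\ge c'(\Delta)n_N$ for large $N$, and Proposition 13 applies. ∎

The event $\mathcal G_n$ is the one on which Lemmas 14 and 15 below hold for all cells, each in its range of parameters. Part 1 is checked as the contrasts are analysed. Part 2 is proved in three cases.

- **(a)** $\eta>c_1$. The martingale contrasts suffice.
- **(b)** $\eta\le c_1$ and $\Delta\le(\log n)^{-2}$. The reversibility contrasts determine $L$ up to a factor on each cell, and $\Gamma^2$ fixes the factor.
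- **(c)** $\Delta>(\log n)^{-2}$. The factor is fixed by $\Gamma^5$.

In case (c) we have $\eta\le n^{-c}$. So for large $n$, case (a) implies $\Delta\le(\log n)^{-2}$. For a candidate we write
$$a=\log(\tilde\sigma^2/\sigma^2),\qquad\varphi=\log(\tilde\nu/\nu),\qquad\text{so that}\quad\log(\tilde\mu/\mu)=-a-\varphi.$$

### 3.3 The martingale contrasts

Let $S,Q$ be the functions of Definition 4 for the true coefficients, and put $d(x,y)=|y-x|$.

**Lemma 14.** *Let $\Delta\le(\log n)^{-2}$. Outside a negligible event, every cell with $t_M<\infty$ satisfies $d\le\frac18$ on the support of $\hat\pi_1$, and*
$$\Big|\int S\,d\hat\pi_1\Big|\lesssim\delta\sqrt\Delta,\qquad\Big|\int Q\,d\hat\pi_1-\Delta\Big|\lesssim\delta\Delta,$$
$$\int d^2\,d\hat\pi_1\asymp\Delta,\qquad\int d^{s+2}\,d\hat\pi_1\lesssim\Delta^{(s+2)/2}.$$

*Proof.* Start $X$ at $x\in U$, and let $\tau$ be the first time it is at distance $\frac18$ from $x$. Up to $\tau$ the process is in the window, where its coefficients are bounded. Hence $|X_{\Delta\wedge\tau}-x|/\sqrt\Delta$ is uniformly sub-Gaussian, and
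$$\mathbb P_x(\tau\le\Delta)\lesssim e^{-c/\Delta}\le e^{-c\log^2n}.$$
We may therefore replace all $M$ increments by their stopped versions. Terms with $t_i=\infty$ are set to zero.

Since $LS(x,\cdot)=0$ and $LQ(x,\cdot)=1$, the variables
$$\Delta^{-1/2}S(x,X_{\Delta\wedge\tau})\quad\text{and}\quad\Delta^{-1}\big(Q(x,X_{\Delta\wedge\tau})-\Delta\wedge\tau\big)$$
are centred and uniformly sub-exponential. Bernstein's inequality for martingales gives the first two bounds. The third follows from the second, because $Q\asymp d^2$ and $\delta\to0$. For the fourth, $(d/\sqrt\Delta)^{s+2}$ has bounded conditional moments of every order. Apply Burkholder's inequality with a large exponent and use $M\ge n^{2/3}$. ∎

In particular $\Gamma^1,\Gamma^2\lesssim1$ for the true coefficients. Now consider any candidate with $\Gamma^1,\Gamma^2\lesssim1$. We have
$$(\tilde S-S)(x,y)=\int_x^y\!\!\int_x^z\frac{\nu(z)}{\nu(x)}\,e^{\varphi(w)-\varphi(x)}\,\varphi'(w)\,dw\,dz,$$
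$$(\tilde Q-Q)(x,y)=\int_x^y\!\!\int_x^z\nu(z)\mu(w)\big(e^{\varphi(z)-\varphi(w)-a(w)}-1\big)\,dw\,dz.$$
Whatever the order of $x$ and $y$, the iterated integral defines a positive measure of mass $d^2/2$. Also $(e^u-1)/u\asymp1$ for bounded $u$. Integrate both identities against $\hat\pi_1$ and divide by the total mass of the positive weights, which is of order $\Delta$. This gives, for each cell, probability measures $\omega_1,\omega_2$ on pairs $(z,w)$ such that
$$\Big|\int\varphi'(w)\,d\omega_1\Big|\lesssim\frac{\delta}{\sqrt\Delta},\qquad\Big|\int\big(a(w)-\varphi(z)+\varphi(w)\big)\,d\omega_2\Big|\lesssim\delta.\tag{4}$$
By the moment bounds of Lemma 14, for $x_0\in U$ and $0<s'\le s$,
$$\int|z-w|\,d\omega_i\lesssim\sqrt\Delta,\qquad\int|w-x_0|^{s'}d\omega_i\lesssim H^{s'}.\tag{5}$$
If $U$ meets $I_0$, both measures are carried by $I_1\times I_1$, where $I_1=[-\frac34,\frac34]$.

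*Proof of Proposition 13, part 2, case (a).* Here $\sqrt\Delta\lesssim H\asymp h$. If $s>1$, apply Lemma 11 to $\varphi'$ with $s'=s-1$, $A'=I_1$ and $t\asymp h$. By (3), (4) and (5),
$$\|\varphi'\|_{I_1}\lesssim\delta/\sqrt\Delta+h^{s-1}\lesssim h^s/\sqrt\Delta.$$
For $s=1$ the same bound follows from $\|\varphi'\|_I\le2D$. Inserting it in (4) gives $|\int a(w)\,d\omega_2|\lesssim h^s$ for every cell that meets $I_0$. Lemma 11 with $s'=s$ and $A'=I_0$ yields $\|a\|_{I_0}\lesssim h^s$. ∎

## 4 Low-frequency analysis

In this section $\eta\le\frac1{16}$. We fix a cell and use its coordinates. The logarithms of $\mu,\nu,\tilde\mu,\tilde\nu$ are uniformly bounded and uniformly Lipschitz on $[-4,4]$, and their seminorms $[\cdot]_s$ are $O(\ell^s)$.

Write $\operatorname{TV}$ for total variation. We repeatedly use the following consequence of integration by parts. Suppose that a signed measure gives mass at most $\varepsilon$, in absolute value, to every subinterval of $A$, and that $g$ vanishes outside $A$. Then the integral of $g$ is at most $\varepsilon\operatorname{TV}(g)$ in absolute value.

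### 4.1 Estimation error of the transition measures

Put $\pi_j(dx,dy)=\mathbf 1_U(x)\mu(x)\,dx\,P_j(x,dy)$. Although $X$ need not be ergodic, its successive observations in $U$ mix uniformly fast.

**Lemma 15.** *Outside a negligible event, if $t_M<\infty$, then*
$$|\hat\pi_j(A\times B)-\pi_j(A\times B)|\lesssim j\,\delta\sqrt{|A|\vee\eta}$$
*for all $j\le J$, all intervals $A\subset U$, and all $B$ equal to the whole state space or to $(z,\infty]$ with $z\in U$.*

*Proof.* The sequence $\xi_i=X_{t_i}$ is a Markov chain on $U$, possibly with a finite lifetime. Its kernel is
$$\mathsf T=\sum_{k\ge0}\mathbf 1_UP_1(\mathbf 1_{U^c}P_1)^k\mathbf 1_U.$$
It is $\mu$-symmetric by (D2), and $\mathsf T(x,dy)\ge c\mu(y)\,dy$ on $U$ by (D4). Place the missing mass $1-\mathsf T(x,U)$ at $x$. The resulting chain is reversible with invariant law $\mu$, and it has spectral gap at least $c$. It can be coupled to agree with $(\xi_i)$ for as long as visits occur. By the minorization, it also couples with a stationary copy within $C\log n$ steps, outside a negligible event.

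For the stationary copy and $|g|\le1$, Bernstein's inequality for reversible chains [20, Theorem 3.3] gives
$$\mathbb P\Big(\Big|\sum_{i\le M}\big(g(\xi_i)-\textstyle\int_U g\mu\big)\Big|>u\Big)\le2\exp\Big(-\dfrac{cu^2}{M\int_U g^2\mu+u}\Big).$$
Take $g=\mathbf 1_AP_j(\cdot,B)$. Outside a negligible event,
$$\Big|\frac1M\sum_{i\le M}\mathbf 1_A(\xi_i)P_j(\xi_i,B)-\pi_j(A\times B)\Big|\lesssim\delta\sqrt{|A|}+\delta^2.$$
The choice $g=\mathbf 1_A$ gives $\sum_{i\le M}\mathbf 1_A(\xi_i)\lesssim M(|A|+\delta^2)$.

It remains to bound $\sum_{i\le M}\mathbf 1_A(\xi_i)\big(\mathbf 1_B(X_{t_i+j})-P_j(\xi_i,B)\big)$. Split this sum according to the residue of $i$ modulo $j$. Since $t_{i+j}\ge t_i+j$, each part is a martingale with increments bounded by one. Its predictable variance is at most $\sum_{i\le M}\mathbf 1_A(\xi_i)$. By Freedman's inequality [10], each part is $O(M(\delta\sqrt{|A|}+\delta^2))$ outside a negligible event.

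Take a union bound over $j$ and over all $A,B$ with endpoints on a grid of mesh $1/M$. By (D2), both marginals of $\pi_j$ have bounded densities on $U$. Monotonicity in $A$ and $B$ therefore extends the bound to all endpoints. Finally $\delta\le\sqrt\eta$ by (3). ∎

In particular $\Gamma^3\lesssim1$ for the true coefficients.

### 4.2 Recovery of the generator up to a factor

For a Lipschitz function $\beta$ supported in $U$, let $S_\beta(y)=\int_{-\infty}^y\beta\nu$. The next lemma is proved in Appendix A.

**Lemma 16.** *There are $\gamma\in(0,1]$, depending only on $D$ and $\Delta_0$, and a symmetric function $\kappa\asymp1$ on $U\times U$ with $\gamma$-Hölder norm $O(1)$, such that*
$$-\int\alpha'(x)\,P_1S_\beta(x)\,dx=\iint\alpha(x)\beta(y)\kappa(x,y)\,dx\,dy$$
*for all Lipschitz $\alpha,\beta$ supported in $U$.*

Consider a candidate with $\Gamma^3\lesssim1$. By Lemma 15,
$$\Big|\int_A(\tilde\mu-\mu)\Big|\lesssim\delta\sqrt{|A|\vee\eta}\qquad\text{for all intervals }A\subset U.\tag{6}$$
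Let $\alpha,\beta$ be tents of width $t\ge\eta$, and write
$$\hat B(\alpha,\beta)=\int\beta(z)\tilde\nu(z)\Big[\int\frac{\alpha'(x)}{\tilde\mu(x)}\mathbf 1(y>z)\,\hat\pi_1(dx,dy)\Big]dz.$$
We have $\operatorname{TV}(\alpha'/\tilde\mu)\lesssim t^{-2}$. By Lemma 15, replacing $\hat\pi_1$ by $\pi_1$ costs $O(\delta t^{-3/2})$. By (D3), the function $x\mapsto P_1(x,(z,\infty])$ has total variation at most one. So by (6), replacing the density $\mu$ in $\pi_1$ by $\tilde\mu$ has the same cost. What remains is $\int\alpha'P_1S_{\beta e^\varphi}$. Lemma 16 now gives
$$\hat B(\alpha,\beta)-\hat B(\beta,\alpha)=\iint\alpha(x)\beta(y)\kappa(x,y)\big(e^{\varphi(x)}-e^{\varphi(y)}\big)\,dx\,dy+O(\delta t^{-3/2}).\tag{7}$$
For the true coefficients $\varphi=0$, and hence $\Gamma^4\lesssim1$.

**Proposition 17.** *Let $\eta\le c_1$, and suppose that a candidate has $\Gamma^3,\Gamma^4\lesssim1$. On the event of Lemma 15 there is a number $\theta\asymp1$ such that*
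$$\|\tilde\mu/\mu-1\|_U+\|\theta\tilde\nu/\nu-1\|_U+\eta\|\varphi'\|_U\lesssim h^s\tag{8}$$
*and, for all intervals $A\subset V$,*
$$\Big|\int_A(\tilde\mu-\mu)\Big|+\Big|\int_A(\theta\tilde\nu-\nu)\Big|\lesssim\varepsilon:=h^s\eta^{\gamma/2}.\tag{9}$$

*Proof. Step 1: the speed density.* Put $g=\log(\tilde\mu/\mu)$. Then $\tilde\mu-\mu$ equals $g$ times a positive function of order one. By (6), on every interval of length $\eta$ some weighted average of $g$ is $O(\delta\eta^{-1/2})$. Lemma 11 and (3) give
$$\|g\|_U\lesssim\delta\eta^{-1/2}+\ell^s\eta^s\lesssim h^s.$$

*Step 2: the scale density.* Now put $g=\varphi-\varphi(0)$ and fix $x\in U$. Choose tents $\alpha,\beta$ of width $\eta$ whose supports contain $x$ and $0$, respectively. By (3), the double integral in (7) is $O(h^s)$. Moreover, $\kappa(x',y')(e^{\varphi(x')}-e^{\varphi(y')})$ equals $g(x')-g(y')$ times a positive function of order one. Normalize this weight and take its marginals. We obtain probability measures $\omega,\omega'$ on the two supports with
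$$\Big|\int g\,d\omega-\int g\,d\omega'\Big|\lesssim h^s.$$
Lemma 11, applied at $x$ and at $0$, gives $|g(x)|\le\frac12\|g\|_U+Ch^s$. Hence $\|g\|_U\lesssim h^s$, and the second part of Lemma 11 gives $\|\varphi'\|_U\lesssim h^s/\eta$.

*Step 3: the primitives.* Let $\alpha_x$ be the tent of width $t=\sqrt\eta$ centred at $x\in V$. Define $\theta$ by $\theta^{-1}=\int\alpha_0e^\varphi$. Steps 1 and 2 prove (8).

Apply (7) to $\alpha_x$ and $\alpha_0$. Replacing $\kappa$ by the constant $\kappa(x,0)$ costs $O(t^\gamma h^s)$, by Step 2. Since $\delta t^{-3/2}\le h^s\eta^{3/4}$, we obtain
$$\Big|\int\alpha_x\,(\theta e^\varphi-1)\Big|\lesssim h^s\eta^{\gamma/2},\qquad x\in V.\tag{10}$$
Finally, $\int_A(\theta\tilde\nu-\nu)=\int\mathbf 1_A\nu\,(\theta e^\varphi-1)$. The $L^1$ distance between $\mathbf 1_A\nu$ and $(\mathbf 1_A\nu)*\alpha_0$ is $O(t)$. By (8), passing to the convolution costs $O(th^s)$, and (10) bounds the result. Together with (6) and (3), this proves (9). ∎

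*Proof of Proposition 13, part 2, case (b).* Return to the original coordinates. By (8), the oscillations of $a$ and $\varphi$ on every cell are $O(h^s)$. The cells overlap and cover $I_1$, so
$$|a(z)-a(w)|+|\varphi(z)-\varphi(w)|\lesssim h^s\big(1+|z-w|/\ell\big),\qquad z,w\in I_1.$$
For $x_0\in I_0$ choose a cell containing $x_0$. Then (4) and (5) give $|a(x_0)|\lesssim\delta+h^s\lesssim h^s$. In these coordinates (8) also gives $\|\varphi'\|_{I_0}\lesssim h^{s-1}$. Since $b=-\frac12\sigma^2(\log\nu)'$, the drift bound follows. ∎

### 4.3 Recovery of the factor

It remains to prove $|\theta-1|\lesssim h^s$ in case (c). We need three lemmas, which are proved in the appendices.

**Lemma 18.** *The functions in (1) exist, are unique, and depend continuously on the candidate. They satisfy*
$$\operatorname{TV}(f_k)\le e^{CK}\ \ (k\le p),\qquad\operatorname{TV}(f_k'/\tilde\nu)\le e^{CK}\ \ (k<p),\qquad\int f_0\ge e^{-CK^2}.$$

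For $f\in L^2$, let $\rho_f$ be its spectral measure, so that $\langle f,P_tf\rangle=\int_{[0,\infty)}e^{-\lambda t}\rho_f(d\lambda)$. The next lemma takes the place of bounds on the first eigenpair.

**Lemma 19.** *If $f\ge0$ is bounded and supported in $V$, then for all $t\ge1$*
$$\int\lambda e^{-\lambda t}\rho_f(d\lambda)\ge e^{-Ct}\Big(\int f\mu\Big)^2.$$

**Lemma 20.** *Let*
$$F(\theta,\lambda)=\sum_{j=1}^J\sum_{k=0}^pw_{jk}(-\theta\lambda)^ke^{-\lambda j}.$$
*For $\theta$ in a bounded subset of $(0,\infty)$, all large $K$ and all $\lambda\ge0$,*
$$|F(1,\lambda)|\le e^{-K^3},\qquad\operatorname{sgn}(1-\theta)\,F(\theta,\lambda)\ge|1-\theta|\,\lambda e^{-4K^2\lambda}-e^{-K^3}.$$
*Moreover, $\sum_{j,k}|w_{jk}|\le e^{CK\log K}$.*

We also need a local regularity estimate. Let $u\in\operatorname{dom}(L)$. Testing against compactly supported functions as in (D1) shows that $(u'/\nu)'=\mu Lu$ in the window. The one-dimensional Sobolev inequality then gives
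$$\|u\|_{[-2,2]}+\|u'\|_{[-2,2]}+\operatorname{TV}_{[-2,2]}(u'/\nu)\lesssim\|u\|+\|Lu\|.\tag{11}$$

*End of the proof of Proposition 13.* We are in case (c).

*Step 1: the stochastic error.* Write $f_0(y)=\int f_0'(z)\mathbf 1(y>z)\,dz$. Lemmas 15, 18 and 20 give, simultaneously for all candidates,
$$\hat\Psi=\sum_{j,k}w_{jk}\langle f_k,P_jf_0\rangle+O\big(\delta e^{CK\log K}\big).\tag{12}$$
For the true coefficients $f_k=L^kf_0$, so the sum equals $\int F(1,\lambda)\rho_{f_0}(d\lambda)$. The mass of $\rho_{f_0}$ is $\|f_0\|^2\le e^{CK}$, and $e^{-K^3}\le1/n\le\delta$. Hence $\Gamma^5\lesssim1$ for the true coefficients. This completes part 1.

*Step 2: the approximation error.* Take a candidate as in part 2, and let $\theta$ and $\varepsilon$ be as in Proposition 17. For $u\in\operatorname{dom}(L)$ and $k<p$, integration by parts gives
$$\int f_{k+1}u\,\tilde\mu=-\int\frac{f_k'}{\tilde\nu}\,\frac{u'}{\nu}\,\nu,\qquad\langle f_k,Lu\rangle=-\int\frac{f_k'}{\tilde\nu}\,\frac{u'}{\nu}\,\tilde\nu.$$
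Consequently,
$$\langle f_{k+1},u\rangle-\theta\langle f_k,Lu\rangle=\int f_{k+1}u\,(\mu-\tilde\mu)+\int\frac{f_k'}{\tilde\nu}\,\frac{u'}{\nu}\,(\theta\tilde\nu-\nu).$$
By (9), (11) and Lemma 18, the right-hand side is $O\big(\varepsilon e^{CK}(\|u\|+\|Lu\|)\big)$.

Apply this successively to $u=L^iP_jf_0$ for $i=0,1,\dots$. The spectral theorem gives $\|L^iP_jf_0\|\le i!\,\|f_0\|$ for $j\ge1$. Therefore
$$\langle f_k,P_jf_0\rangle=\theta^k\langle f_0,L^kP_jf_0\rangle+O\big(\varepsilon e^{CK\log K}\big).$$
No higher derivatives of the coefficients have been used. Since $\delta\le\varepsilon$, equation (12) becomes
$$\hat\Psi=\int F(\theta,\lambda)\,\rho_{f_0}(d\lambda)+O\big(\varepsilon e^{CK\log K}\big).$$

*Step 3: conclusion.* By Lemmas 18, 19 and 20,
$$\operatorname{sgn}(1-\theta)\int F(\theta,\lambda)\,\rho_{f_0}(d\lambda)\ge|1-\theta|\,e^{-CK^2}-e^{CK-K^3}.$$
On the other hand, $|\hat\Psi|\lesssim\delta e^{K^2}$ because $\Gamma^5\lesssim1$. Hence
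$$|1-\theta|\lesssim\varepsilon e^{CK^2}=h^s\,\eta^{\gamma/2}e^{CK^2}.$$
Since $\eta\le n^{-c}$ and $K^2\asymp(\log n)^{2/3}$, this is $O(h^s)$. By (8), on every cell,
$$\frac{\tilde\sigma^2}{\sigma^2}=\frac{\mu\nu}{\tilde\mu\tilde\nu}=\theta\big(1+O(h^s)\big)=1+O(h^s).$$
The drift bound follows as in case (b). ∎

## 5 Proof of the lower bound

As in [11], we perturb the scale and keep the speed measure fixed. We need an information bound that is uniform in $\Delta$.

**Lemma 21.** *Let $g$ be smooth and bounded on $\mathbb R$, with $|g'|$ below a small absolute constant. Let $\mathsf p_g$ be the transition density at time $\Delta$ of the diffusion with generator $f\mapsto(f'/(1+g'))'$. Put $e_\Delta(x)=\Delta^{-1/2}e^{-|x|/(10\sqrt\Delta)}$. Then*
$$\int\frac{(\mathsf p_g-\mathsf p_0)^2}{\mathsf p_0}(x,y)\,dy\lesssim\min\Big\{\big(e_\Delta*(g')^2\big)(x),\ \frac{g(x)^2+(e_\Delta*g^2)(x)}{\Delta}\Big\}.$$

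*Proof.* By scaling, take $\Delta=1$. Let $\zeta\in\mathbb C$ satisfy $\operatorname{Re}\zeta\ge1$ and $|\arg\zeta|\le3\pi/8$, and put $G(x)=e^{-\zeta|x|}/(2\zeta)$. Fix $y$, let $u(x)$ be the resolvent kernel at $\zeta^2$ evaluated at $(x,y)$, and let $\phi=u'/(1+g')$. Then $\phi'=\zeta^2u-\delta_y$ and $u'=\phi+g'\phi$. Using $G''=\zeta^2G-\delta_0$, we get
$$u=G(\cdot-y)-G'*(g'\phi),\qquad\phi=G'(\cdot-y)-\zeta^2\,G*(g'\phi).$$
The map $\phi\mapsto\zeta^2G*(g'\phi)$ has norm at most $30\|g'\|_{\mathbb R}$, both on $L^2$ and for the supremum norm with weight $e^{0.9\operatorname{Re}\zeta\,|x-y|}$. The Neumann series therefore gives
$$|\phi(x)|+|\zeta u(x)|\lesssim e^{-0.9\operatorname{Re}\zeta\,|x-y|}.$$

For $x\ne y$, integration by parts yields two expressions for the difference of the resolvents:
$$\begin{aligned}u(x)-G(x-y)&=-\int G'(x-z)g'(z)\phi(z)\,dz\\&=g(x)\phi(x)-g(y)G'(x-y)+\zeta^2\!\int g(z)\big[G'(x-z)u(z)-G(x-z)\phi(z)\big]dz.\end{aligned}$$
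With $d=|x-y|$, it follows that $|u(x)-G(x-y)|\lesssim|\zeta|\,e^{-0.9d\operatorname{Re}\zeta}E(x,y)$, where
$$E(x,y)=\min\big\{(e_1*|g'|)(x),\ |g(x)|+|g(y)|+(e_1*|g|)(x)\big\}.$$

Invert the Laplace transform along $\zeta=1+0.45d+\tau e^{\pm3\pi i/8}$, $\tau\ge0$. On this contour
$$\operatorname{Re}(\zeta^2-0.9d\zeta)\le1+\tau-\tau^2/\sqrt2-0.2025\,d^2.$$
Hence $|\mathsf p_g-\mathsf p_0|(x,y)\lesssim e^{-d^2/5}E(x,y)$. Since $\mathsf p_0(x,y)=(4\pi)^{-1/2}e^{-d^2/4}$, the integrand in the lemma is $O(e^{-3d^2/20}E^2)$. Integrate in $y$ and apply the Cauchy–Schwarz inequality to the convolutions. ∎

*Proof of Theorem 10. Step 1: the hypotheses.* Put $n=Nv$, which is large if $C$ is, and define $h$ as in Section 1.1. Let $R=1/(8v)\ge2$. Fix a nonzero $\chi\in C_c^\infty((0,1))$ and set
$$g_0=0,\qquad g_i(x)=\epsilon h^{s+1}\chi(x/h-i+1),\quad1\le i\le m=\lfloor1/(2h)\rfloor.$$
Let $\mathbb P_i$ be the law of the diffusion on $[-R,R]$ with reflecting ends, speed density $1$ and scale density $\nu_i=1+g_i'$. Start it from the uniform law, which is invariant. Then $\sigma_i^2=2/\nu_i$. Since $\log2<1\le D$, all these laws belong to $\mathcal P$ for small $\epsilon$. Their squared volatilities are separated by $c\epsilon h^s$ on $I_0$.

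*Step 2: the information.* Extend $g_i$ to $\mathbb R$ by odd reflection at $\pm R$. The reflected diffusion is the image of the diffusion in Lemma 21 under the folding map, as in [7, Appendix A]. Folding does not increase the Kullback–Leibler divergence, and that divergence is bounded by the $\chi^2$ divergence. Integrating Lemma 21 over a period, we obtain for the laws of the sample
$$\operatorname{KL}(\mathbb P_i,\mathbb P_0)\lesssim\frac NR\,\epsilon^2h^{2s+1}\min\{1,h^2/\Delta\}\lesssim\epsilon^2\log n.$$
Also $\log m\gtrsim\log n$. For small $\epsilon$, Fano's inequality [24, Chapter 2] shows that every test among $\mathbb P_1,\dots,\mathbb P_m$ has average error probability at least $\frac34$.

*Step 3: the occupation density.* Under $\mathbb P_i$, the process $X_t+g_i(X_t)$ is a reflected Brownian motion on $[-R,R]$ with generator $\partial_x^2$, run with the clock $\tau_t=\int_0^t\nu_i(X_u)\,du\ge t/2$. Let $\Lambda_t$ be the unnormalized occupation density of this Brownian motion. A change of variables gives
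$$T\mu_T(x)=\Lambda_{\tau_T}\big(x+g_i(x)\big)\ge\inf\Lambda_{T/2}.$$
For stationary reflected Brownian motion on $[-1,1]$, the normalized occupation density converges to $\frac12$ uniformly, in probability [25]. Our initial density is at most twice the uniform one. By scaling, if $T/(2R^2)=32Tv^2$ is large, then $\inf\Lambda_{T/2}\ge T/(8R)=Tv$ with probability at least $\frac34$. Thus $\mathbb P_i(\mathcal L_v)\ge\frac34$.

Given an estimator, choose the nearest $\sigma_i^2$. By Step 2, for some $i$ this choice is wrong with $\mathbb P_i$-probability at least $\frac34$. With probability at least $\frac12$ it is wrong and $\mathcal L_v$ occurs. The error is then at least half the separation, and $h^s\asymp r(Nv,\Delta)$. ∎

## Appendix A. Local properties of the transition semigroup

Both proofs are in cell coordinates.

*Proof of Lemma 16.* We have $LS_\beta=g_\beta:=\beta'/\mu$. By (D1),
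$$-\int\alpha'P_1S_\beta=\int\alpha\beta\nu-\int_0^1\langle g_\alpha,P_ug_\beta\rangle\,du.$$
By (D2), this is symmetric in $\alpha$ and $\beta$.

Let $\beta\ge0$ and put $\phi(t,x)=\partial_xP_tS_\beta(x)/\nu(x)$. The function $P_tS_\beta-S_\beta=\int_0^tP_ug_\beta\,du$ belongs to $\operatorname{dom}(L)$, and $L$ maps it to $P_tg_\beta-g_\beta$. By (11), $\phi$ is continuous on $[0,\infty)\times[-2,2]$, with $\phi(0,\cdot)=\beta$ and $\partial_x\phi=\mu P_tg_\beta$. It follows that $\phi$ is a weak solution of
$$\nu\,\partial_t\phi=\partial_x\big(\mu^{-1}\partial_x\phi\big).$$
By (D3), $\phi\ge0$. Since $0\le P_tS_\beta\le\int\beta\nu$, we also have $\int_{-2}^2\phi(t,x)\nu(x)\,dx\le\int\beta\nu$. These two inequalities are all that we need to know about the exterior.

By (D4), the supremum norm and a $\gamma$-Hölder norm of $\phi(1,\cdot)$ on $U$ are $O(\int\beta)$. By the maximum principle, $\phi$ dominates the solution with the same initial value and zero boundary values at $\pm2$. So (D4) also gives $\phi(1,\cdot)\gtrsim\int\beta$ on $U$.

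Hence the linear functional $\beta\mapsto\partial_xP_1S_\beta(x)$ has a density $\kappa(x,\cdot)\asymp1$, and
$$\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_{L^\infty(U)}\lesssim|x-x'|^\gamma.$$
The kernel is symmetric almost everywhere, so the same estimate holds in the other variable. It therefore has a jointly Hölder version. ∎

*Proof of Lemma 19.* Assume $\int f\mu=1$ and put $\psi(t)=\int\lambda e^{-\lambda t}\rho_f(d\lambda)$. By (11), $\|P_tg\|_U\lesssim(1+t^{-1})\|g\|$ for every $g\in L^2$. By duality, $\|P_tf\|\lesssim1+t^{-1}$. Hence $\psi(t)\le2t^{-1}\|P_{t/4}f\|^2$ is bounded by a constant that depends only on $t$ and the model constants.

Let $g$ be the product of $Q(0,\cdot)$ with a smooth cutoff that equals one on $U$ and vanishes outside $[-2,2]$. Then $g\in\operatorname{dom}(L)$, $Lg=1$ on $U$ and $|Lg|\lesssim1$. The probability of leaving $U$ by time $t$, starting from $V$, tends to zero uniformly as $t\to0$. So there is a constant $t_0\le\frac12$ with $P_{t_0}Lg\ge\frac12$ on $V$. The Cauchy–Schwarz inequality for the form of $-L$ gives
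$$\tfrac14\le\langle P_{t_0}f,Lg\rangle^2\le\psi(2t_0)\,\langle g,-Lg\rangle\lesssim\psi(2t_0).$$
Thus $\psi(2t_0)\gtrsim1$ and $\psi(t_0)\lesssim1$. As a Laplace transform, $\psi$ is log-convex. For $t\ge1$ it follows that
$$\psi(t)\ge\psi(2t_0)\Big(\frac{\psi(2t_0)}{\psi(t_0)}\Big)^{(t-2t_0)/t_0}\ge e^{-Ct}.\qquad∎$$

## Appendix B. Test functions and quadrature weights

The function $f_0$ is a Chebyshevian B-spline; see [22, Chapter 9]. We give a direct argument because we need the dependence on $K$.

*Proof of Lemma 18.* Start from a step function $f_p$ and integrate $2p$ times from the left, alternately against $\tilde\mu$ and $\tilde\nu$. Require each primitive to vanish at $\frac12$. These are $2p$ homogeneous linear equations for $2p+1$ step heights, so a nonzero solution exists. The primitives are the functions $f_k'/\tilde\nu$ and $f_k$, and they vanish outside $V$.

The derivative of a nonzero, compactly supported Lipschitz function has at least one more sign change than the function. Hence $f_p$ has at least $2p$ more sign changes than $f_0$. But it has at most $2p$ in total. So $f_0$ has constant sign and no step height is zero. Two independent solutions could be combined to cancel one height, so the solution space is one-dimensional. This proves uniqueness under (1). Continuity follows because the matrix of the system is continuous in the candidate and has constant rank.

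Each integration increases the supremum norm by at most a constant factor, which gives the upper bounds. For the lower bound, suppose that a function has constant sign and modulus at least $u$ on an interval of length $l$. Then its primitive against $\tilde\mu$ or $\tilde\nu$ has constant sign and modulus at least $cul$ on one of the two outer quarters of that interval. Start from a step on which $|f_p|=1$ and repeat this $2p$ times. We get $f_0\ge e^{-Cp^2}$ on an interval of length $4^{-2p}/(2p+1)$. ∎

*Proof of Lemma 20.* Let $G(t)=e^{-t^2/(2K)}$. Cauchy's estimate on circles of radius one gives
$$|G^{(i)}(t)|\le2\,p!\,e^{-(|t|-1)_+^2/(2K)},\qquad i\le p.\tag{13}$$
The polynomial $\Pi$ has nonnegative coefficients and satisfies $|\Pi(z)|\le(1+|z|)^p$. Therefore
$$\sum_k|w_{jk}|\,|y|^k\le2\,p!\,(2+|y|)^p\,e^{-(|j-4K^2|-1)_+^2/(2K)}.\tag{14}$$
This proves the bound on the weights.

*Step 1: $\lambda>2K$.* Use (14) together with
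$$e^{-\lambda j}\le e^{-\lambda}e^{-2K(j-1)},\qquad(2+\theta\lambda)^pe^{-\lambda}\le e^{CK\log K}.$$
If $j\le2K^2$, the Gaussian factor in (14) is at most $e^{-2K^3+2K}$. If $j>2K^2$, then $e^{-2K(j-1)}\le e^{-4K^3}$. Hence $|F(\theta,\lambda)|\le\frac12e^{-K^3}$ for large $K$. Also $|1-\theta|\lambda e^{-4K^2\lambda}\le\frac12e^{-K^3}$, so both claims hold.

*Step 2: $\lambda\le2K$.* Put $y=(1-\theta)\lambda$ and
$$W_\lambda(t)=e^{-\lambda t}W(t)=e^{-4K^2\lambda+K\lambda^2/2}\,G(t-4K^2+K\lambda).$$
Since $e^{-\lambda t}\partial_t=(\partial_t+\lambda)e^{-\lambda t}$, definition (2) gives
$$F(\theta,\lambda)=\sum_{j=1}^J\big[\Pi(\partial_t+y)W_\lambda\big](j).$$
The Gaussian $W_\lambda$ has height at most one and is centred in $[2K^2,4K^2]$. By (13), extending the sum to all $j\in\mathbb Z$ changes it by at most $e^{-2K^3+CK\log K}\le\frac12e^{-K^3}$. By Poisson summation, the extended sum equals
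$$\sum_{l\in\mathbb Z}\Pi(y+2\pi il)\,\widehat W_\lambda(2\pi l),\qquad|\widehat W_\lambda(2\pi l)|=Z\,e^{-2\pi^2Kl^2},$$
where $Z=\int W_\lambda$ satisfies $2e^{-4K^2\lambda}\le Z\le\sqrt{2\pi K}$.

The term $l=0$ is $Z\,\Pi(y)$. Up to a positive constant, $\Pi(y)=\prod_{|k|\le K}(y+2\pi ik)$. Since $y$ is real, for $1\le|l|\le K$ we have
$$|\Pi(y+2\pi il)|=|\Pi(y)|\prod_{k=K-|l|+1}^K\frac{|y+2\pi i(k+|l|)|}{|y+2\pi ik|}\le(1+|l|)^{|l|}\,|\Pi(y)|.$$
These terms contribute at most $\frac12Z|\Pi(y)|$ in total. The terms with $|l|>K$ contribute at most
$$\sqrt{2\pi K}\sum_{|l|>K}(CK+2\pi|l|)^p\,e^{-2\pi^2Kl^2}\le\tfrac12e^{-K^3}.$$
Altogether,
$$|F(\theta,\lambda)-Z\,\Pi(y)|\le\tfrac12Z|\Pi(y)|+e^{-K^3}.$$
Since $\Pi(0)=0$, and $\Pi(y)$ has the sign of $y$ with $|\Pi(y)|\ge|y|$, both claims follow. ∎
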